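# The Limits of Greed: Tight Bounds on Coordinate Selection for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coordinate descent, started at zero, on strongly convex problems with 1-norm regularization or non-negative constraints. Suppose that the solution has $\tau$ nonzeros in dimension $d$ and that the coordinate-wise condition number is $\kappa$. A selection rule that knows the support needs $\Theta(\tau\kappa)$ iterations per digit of accuracy. We determine the cost when the support is unknown. Our lower bound covers every randomized method that changes one coordinate at a time, never passes the exact coordinate minimizer, and observes values and full gradients only at points it can reach in one step. At high accuracy and without a nondegeneracy margin, the minimax cost is $\Theta(\kappa\min\{d,\tau\kappa\})$ iterations per digit. More generally, we find the minimax iteration count, up to absolute constants, jointly in the dimension, sparsity, condition number, margin and accuracy. The hard functions are piecewise quadratic. The matching upper bound uses the standard update with a new selection rule.

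## 1 Introduction

Greedy coordinate descent (GCD) solves composite problems

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\sum_{i=1}^d g_i(x_i)\tag{1}$$

by repeatedly updating the coordinate that most violates optimality. When the solution is sparse, GCD often ignores most coordinates. [Fang et al., 2020] analyzed this effect through the *working set* $W$ of coordinates that are ever selected. They showed that $O(|W|\kappa)$ iterations suffice per digit of accuracy, and they designed the $\Delta$-GS-s rule to keep $W$ small.

The natural target of this approach is $|W|\approx\tau$, which would give $O(\tau\kappa)$ iterations per digit. We show that no selection rule reaches this target in the worst case when $\kappa$ and $d/\tau$ are large, and we identify what can be reached.

**Theorem sketch 1.** *Let $f$ be strongly convex and coordinate-wise smooth, and let $g$ be a 1-norm penalty or a non-negative constraint. Let $\delta$ be the normalized nondegeneracy margin and $r=\min\{\kappa,d/\tau\}$. Consider single-coordinate methods that start at zero, do not overshoot, and look at most one step ahead. Their minimax iteration count for relative accuracy $\epsilon$ is*

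$$\Theta\left(\tau\kappa\left[\log\frac1\epsilon+r\log\left(1+\frac1{r\max\{\epsilon,\delta\}}\right)\right]\right).$$

The table compares three regimes of this formula with the known-support case.

| Regime | Order of the minimax iteration count |
|---|---|
| support known | $\tau\kappa\log(1/\epsilon)$ |
| $\max\{\epsilon,\delta\}\ge 1/r$ | $\tau\kappa\,[\log(1/\epsilon)+1/\max\{\epsilon,\delta\}]$ |
| $d\ge\tau\kappa$ and $\delta\le\epsilon\le\kappa^{-2}$ | $\tau\kappa^2\log(1/\epsilon)$ |
| $d\le\tau\kappa$ and $\delta\le\epsilon\le(\tau/d)^2$ | $d\kappa\log(1/\epsilon)$ |

In the third row, not knowing the support costs a factor $\kappa$ on every digit. In the last row, uniform random selection is already optimal up to a constant.

Our contributions are as follows.

- We prove a lower bound for all such methods, including those with exact line search (Section 4).
- We give a selection rule whose rate depends on neither the dimension nor the margin. Followed by ordinary GCD, it matches the lower bound in every regime (Section 5).

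## 2 Related work

**Selection rules.** Uniform selection needs $O(d\kappa\log(1/\epsilon))$ iterations [Nesterov, 2012, Richtárik and Takáč, 2014]. [Nutini et al., 2015] explained the advantage of greedy selection through strong convexity in the 1-norm. [Karimireddy et al., 2019] extended that analysis to composite problems, and we use their division into good and bad steps. Adaptive sampling rules appear in [Glasmachers and Dogan, 2014, Perekrestenko et al., 2017].

The closest work is [Fang et al., 2020]. Under our assumptions, their Theorem 4 yields the dimension-free rate $O((\tau/t)^{1/\kappa})$. Their sparsity-based linear rates involve the size of the working set, which they bound in terms of the margins. Our rule has rate $O(\tau\kappa/t)$ initially and a linear rate afterwards, with no margin assumption.

**Lower bounds.** [Stich et al., 2017] give a quadratic on which steepest selection gains only a constant over uniform selection. Slow examples for matching pursuit are constructed in [Livshitz and Temlyakov, 2003, Klusowski and Siegel, 2023]. These results concern one fixed rule. The bounds of [Arjevani and Shamir, 2016] cover oblivious stochastic coordinate methods and do not involve sparsity. We know of no earlier lower bound that separates known from unknown support for all adaptive rules with full gradients.

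**Other sparse methods.** Sparse iterates can also be obtained by refitting [Zhang, 2011], by continuation with thresholded active sets [Zhao et al., 2018], or by regularized hard thresholding [Axiotis and Sviridenko, 2022]. The last method keeps $O(\tau\kappa)$ nonzeros, with $\kappa$ the Euclidean condition number. These methods change the update or the objective, so our lower bound does not apply to them.

Our rule borrows the decreasing threshold of continuation methods. Its preference for earlier coordinates is related to the $\Delta$-GS-s rule and to the shrinking heuristic of [Richtárik and Takáč, 2014]. Its analysis builds on the distance-plus-objective potential of [Shalev-Shwartz and Tewari, 2011].

## 3 Problem statement

In (1), either every $g_i$ equals $\lambda|\cdot|$ with $\lambda\ge0$, or every $g_i$ is the indicator of $[0,\infty)$. We write $x^*$ for the minimizer and $F^*=F(x^*)$. The *margin* of a coordinate with $x_i^*=0$ is $\delta_i=\lambda-|\nabla_if(x^*)|$ in the first case and $\delta_i=\nabla_if(x^*)$ in the second.

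Fix integers $2\le\tau\le d$ and reals $\mu,\Gamma>0$, $\kappa\ge2$ and $\delta\in[0,1]$. Put

$$L=\kappa\mu,\qquad \eta=\delta\sqrt{\mu\Gamma/\tau}.$$

The class $\mathcal F$ consists of the differentiable functions $f$ with the following properties.

- **(A1)** $f$ is $\mu$-strongly convex in the 2-norm, and $|\nabla_if(x+\alpha e_i)-\nabla_if(x)|\le L|\alpha|$ for all $x,\alpha,i$.
- **(A2)** $\|x^*\|_0\le\tau$ and $F(0)-F^*\le\Gamma$.
- **(A3)** $\delta_i\ge\eta$ whenever $x_i^*=0$.

For $\delta=0$, (A3) holds automatically. In the 1-norm case we assume $\lambda\ge\eta$, since no margin can exceed $\lambda$.

**Algorithm 1** ([Karimireddy et al., 2019, Fang et al., 2020]). Set $x^0=0$. For $t=0,1,\dots$:

1. Select a coordinate $i$.
2. Compute $y=\operatorname{prox}_{g_i/L}\big(x_i^t-\nabla_if(x^t)/L\big)$.
3. Set $x_i^{t+1}=0$ if $yx_i^t<0$, and $x_i^{t+1}=y$ otherwise. Keep the other coordinates.

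We call a step *bad* if it changes a nonzero coordinate to zero, and *good* otherwise.

**Selection rule 2** (GS-s). *Choose a coordinate with the largest score $Q_i(x^t)$, where*

$$Q_i(x)=\min_{\xi\in\partial g_i(x_i)}|\nabla_if(x)+\xi|.$$

Our lower bound allows more freedom than Algorithm 1. For a feasible $x$, let $\hat x_i$ be the value of coordinate $i$ that minimizes $F$ with the other coordinates fixed. Let $\mathcal R(x)$ be the union of the $d$ segments joining $x$ to $x+(\hat x_i-x_i)e_i$.

**Definition 3** (Local method). *A local method starts at $x^0=0$ and chooses $x^{t+1}\in\mathcal R(x^t)$. The choice may depend on a random seed, on $g$ and the class parameters, on the sets $\mathcal R(x^0),\dots,\mathcal R(x^t)$, and on the values of $f$ and $\nabla f$ on these sets.*

Algorithm 1 is local under cyclic, random, GS-s, GS-r, GS-q, $\Delta$-GS-s and maximum-improvement selection; see Lemma 9(d). It remains local with damped steps, with exact coordinate minimization, or without the sign correction in step 3.

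Let $T^*(\epsilon)$ be the least $T$ for which some local method achieves $F(x^T)-F^*\le\epsilon\Gamma$ with probability at least $3/4$ on every $f\in\mathcal F$.

## 4 A lower bound for every selection rule

**Theorem 4.** *Let $m$ be an integer with $2\le m\le\min\{\kappa/250,\ d/\tau\}$ and $25m\delta\le1$. For every local method and every $T\ge0$, there is $f\in\mathcal F$ such that, with probability at least $1/2$,*

$$F(x^T)-F^*\ \ge\ \frac{\Gamma}{15000\,m}\left(\exp\left(-\frac{48\,T}{m\tau\kappa}\right)-25m\delta\right)_+^2.\tag{2}$$

*The function $f$ is piecewise quadratic, its smallest coordinate-wise Lipschitz constants all equal $L$, and $\nabla f$ is $3L$-Lipschitz in the 2-norm.*

The last sentence shows that knowing the individual Lipschitz constants does not help, and that the Euclidean condition number is also of order $\kappa$.

The construction hides each pair of support coordinates among $m-1$ decoy pairs. A method can recognize a pair only by moving both of its coordinates a fixed distance from zero. It therefore displaces about $m\tau$ decoy coordinates while it searches. The two coordinates of a pair are tightly coupled, so each displaced pair then needs about $\kappa$ updates per digit to return. This cost persists after the support has been found.

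Taking $\delta=0$ and letting $T$ grow gives a limit on results such as [Fang et al., 2020, Theorem 9]. If a local method satisfies $F(x^T)-F^*\le Ce^{-\alpha T}$ with probability at least $3/4$, for every $T$ and every $f\in\mathcal F$, then $\alpha\le96/(m\tau\kappa)$. This holds even if $C$ depends on all the class parameters.

We also need an elementary bound that does not rely on hiding the support.

**Proposition 5.** *There is a quadratic $f\in\mathcal F$ on which every sequence with $x^0=0$ and $x^{t+1}\in\mathcal R(x^t)$ satisfies $F(x^T)-F^*\ge\Gamma e^{-12T/(\tau\kappa)}$ for all $T$.*

GS-s restricted to the support matches this bound up to a constant in the exponent, by Lemma 10. This gives the first row of the table.

## 5 An optimal selection rule

The following rule takes a greedy step when the best score exceeds a decreasing threshold. Otherwise it repeats one of its earlier greedy choices at random.

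**Selection rule 6** (Urn rule). *Given $\kappa$ and $\theta>0$, maintain counts $n_i$, initially zero, their sum $n$, and a clock $A$, initially one. At iteration $t$:*

- ***Greedy step.** If $n=0$ or $\max_jQ_j(x^t)^2\ge\theta/A$, select $i$ by GS-s. If the step is good, increase $n_i$ by one.*
- ***Urn step.** Otherwise, select $i$ with probability $n_i/n$, and increase $A$ by $(1+A/\kappa)/(2n)$.*

**Theorem 7.** *Assume (A1) and (A2), and run Algorithm 1 with the urn rule and $\theta=\mu\Gamma/(32\tau)$. Let $p\in(0,1)$ and $N=385\tau\kappa/p$. With probability at least $1-p$, at most $N$ distinct coordinates are ever selected, and*

$$F(x^t)-F^*\le\frac{6\Gamma}{p\kappa\left(e^{t/(16N\kappa)}-1\right)}\qquad\text{for all }t\ge1.\tag{3}$$

The rule can also be run without knowing $\tau$ or $\Gamma$. If $0$ is not optimal, take $\theta=\max_jQ_j(0)^2$. Inequality (6) below gives $F(0)-F^*\le\tau\theta/(2\mu)$, so the theorem applies with $\Gamma=32\tau\theta/\mu$.

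Combining the two sides gives our main result.

**Theorem 8.** *Let $0<\epsilon\le1/2$, $r=\min\{\kappa,d/\tau\}$ and $\sigma=\max\{\epsilon,\delta\}$. For the class $\mathcal F$ and local methods,*

$$T^*(\epsilon)=\Theta\left(\tau\kappa\left[\log\frac1\epsilon+r\log\left(1+\frac1{r\sigma}\right)\right]\right),$$

*with absolute implied constants. The upper bound is attained by Algorithm 1, using the urn rule for a prescribed number of iterations and GS-s afterwards.*

## 6 Conclusion

Under (A1)–(A3), Theorem 8 determines how far coordinate descent can be improved through local selection. A better worst-case order requires a different update, information from beyond the next step, or more structure in $f$.

Our hard functions are convex quadratics plus smoothed hinge losses. Whether the $\tau\kappa^2$ lower bound holds for least squares alone remains open. We have not optimized the constants.

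# Appendix

## A Preliminaries

For a feasible $x$, write $G=F(x)-F^*$ and

$$\ell_i(z)=\nabla_if(x)(x_i-z)+g_i(x_i)-g_i(z).$$

Strong convexity gives

$$\sum_{i=1}^d\ell_i(x_i^*)\ge G+\frac\mu2\|x-x^*\|_2^2.\tag{4}$$

If Algorithm 1 selects $i$ at $x$, the new value $x_i^+$ minimizes

$$M_i(z)=-\ell_i(z)+\frac L2(z-x_i)^2$$

over the interval $I_i=\{z\in\operatorname{dom}g_i: zx_i\ge0\}$. Put $s_i=x_i^+-x_i$ and $D_i=-M_i(x_i^+)$.

Each bad step can be matched with the latest earlier step that moved the same coordinate away from zero. That step is good, and the matching is injective. Hence, under any selection rule, at most $t/2$ of the first $t$ steps are bad.

The next lemma collects standard facts.

**Lemma 9.** *Under (A1):*

- *(a) $F(x)-F(x+s_ie_i)\ge D_i\ge\frac L2s_i^2$.*
- *(b) $\frac L2\left[(x_i^+-z)^2-(x_i-z)^2\right]\le D_i-\ell_i(z)$ for every $z\in I_i$.*
- *(c) A good step has $|s_i|=Q_i(x)/L$.*
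- *(d) $x+s_ie_i\in\mathcal R(x)$.*

*Proof.* Since $M_i$ is $L$-strongly convex, $M_i(z)\ge-D_i+\frac L2(z-x_i^+)^2$ on $I_i$. This is (b). Taking $z=x_i$ gives the second inequality in (a), and smoothness gives the first.

For (c), if $x_i=0$ the claim is the formula for soft thresholding or projection. Otherwise $x_i$ and $x_i^+$ are nonzero with the same sign, so $s_i=-(\nabla_if(x)+g_i'(x_i))/L$.

For (d), let $z$ move from $x_i$ to $x_i^+$. Then $M_i(z)$ decreases, and by smoothness $F(x+(z-x_i)e_i)-M_i(z)$ does not increase. So $F$ decreases along the whole segment. The same argument applies without the sign correction. □

**Lemma 10.** *For $f\in\mathcal F$, a good GS-s step decreases $F$ by at least*

$$\max\left\{\frac G{d\kappa},\ \frac1{2\tau\kappa}\min\left\{G,\frac{\delta^2\Gamma}4\right\}\right\}.\tag{5}$$

*Proof.* Let $Q=\max_iQ_i(x)$. By Lemma 9 the decrease is at least $Q^2/(2L)$. Convexity of $g_i$ gives $\ell_i(x_i^*)\le Q|x_i-x_i^*|$, so (4) implies

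$$G\le\sum_{i=1}^d\left(Q|x_i-x_i^*|-\frac\mu2(x_i-x_i^*)^2\right).\tag{6}$$

Each term is at most $Q^2/(2\mu)$, which proves the first bound.

For the second bound, assume $\delta>0$. Convexity of $f$ and optimality of $x^*$ give $G\ge\sum_{i:x_i^*=0}\delta_i|x_i|$. Thus (6) yields

$$G\le\frac{QG}\eta+\frac{\tau Q^2}{2\mu}.$$

Either $Q\ge\eta/2$ or $Q^2\ge\mu G/\tau$. In both cases $Q^2\ge(\mu/\tau)\min\{G,\delta^2\Gamma/4\}$. □

## B Proof of Theorem 4

*Proof.*

**Two reductions.** Replacing $F(x)$ by $\alpha F(x/\beta)$, with $\alpha,\beta>0$, multiplies $\mu$ by $\alpha/\beta^2$, $\Gamma$ by $\alpha$, and both $\lambda$ and $\eta$ by $\alpha/\beta$. It preserves $\kappa$, $\delta$, relative errors and locality. We may therefore assume

$$\mu=1,\qquad L=\kappa,\qquad\Gamma=625\tau m^2,\qquad\eta=25m\delta\le1.$$

We will build a strongly convex function $\phi$ such that

$$\nabla_i\phi(x)\le\eta\quad\text{whenever }x\ge0\text{ and }x_i=0.\tag{7}$$

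For non-negative constraints, take $f=\phi$. For the 1-norm, take $f=\phi-\lambda\sum_ix_i$. In both cases $F=\phi$ on the non-negative orthant.

In the 1-norm case, at a point as in (7), the left derivative of $F$ in coordinate $i$ is at most $\eta-2\lambda\le0$. So in both cases, for $x\ge0$, the value $\hat x_i$ minimizes $\phi$ over non-negative values of that coordinate. All iterates and all observed points therefore lie in the orthant.

**The construction.** Let $h$ be the smoothed hinge

$$h(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1.\end{cases}$$

Set $K=\kappa/2$, $a=50m$ and $b=25(m+1)$. Then

$$a\le\kappa/5<K,\qquad b+\frac{(m-1)a}{2m}=a.\tag{8}$$

A *group* consists of $m$ pairs of coordinates $(u_j,v_j)$. One pair $J\in[m]$ is *true*, and the others are *decoys*. Define

$$\psi(u,v)=\sum_{j=1}^m\left[\frac K2(u_j-v_j)^2+\frac12(u_j^2+v_j^2)+\eta(u_j+v_j)\right],$$

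$$\phi_J(u,v)=\psi(u,v)-bu_J+a\sum_{j\ne J}\left[h(u_j-3)+h\left(6-u_j-\frac{u_J}{2m}\right)\right].$$

Use $k=\lfloor\tau/2\rfloor\ge\tau/3$ disjoint groups with true indices $J_1,\dots,J_k$. They occupy $2km\le d$ coordinates. Let $\phi$ be the sum of the group functions, plus $\frac12x_i^2+\eta x_i$ for each remaining coordinate. Differentiation verifies (7).

**Membership in the class.** The function $\phi$ is 1-strongly convex. Its curvature along any coordinate is at most $K+1+2a\le\kappa$. This proves (A1).

Set all decoys and remaining coordinates to zero, and define each true pair by

$$u_J^*+v_J^*=b-2\eta,\qquad u_J^*-v_J^*=\frac b{2K+1}.$$

Then $u_J^*\ge b/2-\eta\ge12m$ and $v_J^*=(Ku_J^*-\eta)/(K+1)>0$. Every hinge has a non-positive argument at this point. The gradient of $\phi$ is therefore zero on the true pairs and $\eta$ elsewhere. So this point is $x^*$, it has $2k\le\tau$ nonzeros, and every margin equals $\eta$.

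We have $\phi_J(0)=\frac{11}2a(m-1)\le275m^2$. On the orthant, $\phi_J\ge-b^2/2\ge-704m^2$. Hence $F(0)-F^*\le979km^2\le\Gamma$, and $f\in\mathcal F$.

Next we check the last sentence of the theorem. The linear map $u\mapsto(u_j+u_J/(2m))_{j\ne J}$ has norm at most $1+\sqrt{m-1}/(2m)\le5/4$. So $\nabla f$ is Lipschitz with constant at most $2K+1+3a\le2L$.

Now add $\sum_ic_ih(-x_i)$ to $f$. The smallest Lipschitz constant of coordinate $i$ depends continuously on $c_i$ and not on the other coefficients. It is at most $L$ for $c_i=0$ and at least $L$ for $c_i=L$, so some $c_i\in[0,L]$ makes it exactly $L$. The gradient is then $3L$-Lipschitz. The added terms and their gradients vanish on the orthant, so they affect neither $x^*$ nor any observation. We ignore them below.

**Bounds on the iterates.** On the orthant, (8) gives $\partial\phi_J/\partial u_j\ge K(u_j-v_j)-a$ for every $j$, including $J$. Thus

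$$\hat u_j\le v_j+1,\qquad\hat v_j=\frac{(Ku_j-\eta)_+}{K+1}\le u_j.\tag{9}$$

At every iterate and every observed point, each decoy satisfies

$$u_j\le4,\qquad v_j\le4,\qquad u_j\le v_j+1.\tag{10}$$

These inequalities hold at zero and define a convex set, so it suffices to check that exact coordinate minimization preserves them. If $v_j\le4$, the derivative in $u_j$ at $u_j=4$ is positive, because the first hinge contributes $a$ and the second at least $-a$. Hence $\hat u_j\le\min\{4,v_j+1\}$. Also $\hat v_j\le u_j\le4$, and

$$\hat v_j\ge u_j-\frac{u_j+\eta}{K+1}\ge u_j-1.$$

This proves (10). We say that a pair becomes *tested* at the first iterate with $u_j>2$.

**Claim 1: tested decoys return slowly.** *If a tested decoy has received at most $s$ updates, then*

$$\min\{u_j,v_j\}\ge(e^{-s/K}-\eta)_+.\tag{11}$$

Let $y=\min\{u_j,v_j,1\}$. By (10), $y=1$ when the pair becomes tested. Consider a later update of the pair, and put $y'=(Ky-\eta)/(K+1)\le y$.

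Suppose $y'>0$. With the selected coordinate placed at $y'$, its partial derivative is at most $(K+1)y'-Ky+\eta=0$. Here we use that the first hinge is flat below 3 and the second is non-increasing. So the exact minimizer is at least $y'$, and so is the updated value. If $y'\le0$, the same conclusion follows from non-negativity.

Since $y'+\eta=\frac K{K+1}(y+\eta)$, each update multiplies $y+\eta$ by at least $K/(K+1)\ge e^{-1/K}$. This proves the claim.

**Claim 2: an untested true pair is invisible.** *While the true pair of a group is untested, that group's contribution to every observation can be computed without knowing $J$.*

During this period $u_J\le2$ at every iterate. By (9), also $v_J\le2$, and so $u_J\le3$ at every observed point. Together with (10), this gives $6-u_j-u_J/(2m)>1$ for every decoy. By (8), the value and gradient of $\phi_J$ at all observed points equal those of

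$$\bar\phi(u,v)=\psi(u,v)+\frac{11}2a(m-1)+a\sum_{j=1}^m\left[h(u_j-3)-u_j\right],$$

which does not depend on $J$.

The gradients agree in particular at the endpoints of the observed segments. These endpoints are therefore also the exact coordinate minimizers of the strongly convex function $\bar\phi$ on the orthant. So the segments themselves can be computed from $\bar\phi$, and the claim follows.

**Many decoys precede the true pairs.** We use the averaging argument of [Yao, 1977]. Fix the random seed. In each group $c$, list the pairs tested by time $T$ in order of testing, followed by the untested pairs in index order. Let $Z_c\in\{0,\dots,m-1\}$ be the number of pairs listed before $J_c$.

The vector $Z$ determines $(J_1,\dots,J_k)$. To see this, suppose that $x^0,\dots,x^t$ have been reconstructed from $Z$. If more than $Z_c$ pairs of group $c$ have been tested, then $J_c$ is the $(Z_c+1)$-th of them, and the group function is known. Otherwise Claim 2 applies. Thus the observation at $x^t$ is known, and so is $x^{t+1}$. At time $T$ we know the lists, and hence every $J_c$.

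The map $(J_1,\dots,J_k)\mapsto Z$ is therefore a bijection between sets of size $m^k$. For uniformly random true indices, $Z$ is uniform. By the symmetry $Z_c\mapsto m-1-Z_c$, the event

$$\sum_{c=1}^kZ_c\ge\frac{k(m-1)}2\ge\frac{km}4\tag{12}$$

has probability at least $1/2$. Averaging over the seed gives fixed true indices for which (12) has probability at least $1/2$.

**Back to the error bound.** Assume (12), and put $s=8T/(km)$ and $w=(e^{-s/K}-\eta)_+\le1$. At most $km/8$ pairs receive more than $s$ updates. So at least $km/8$ decoys precede their true pair and receive at most $s$ updates. Call these decoys *marked*.

Consider the contribution of one group to $\frac12\|x^T-x^*\|_2^2$. If its true pair is tested, then its marked decoys are tested too, and each contributes at least $w^2$ by (11). Otherwise its true pair contributes at least $\frac12(12m-2)^2\ge m$, which is again at least $w^2$ per marked decoy. Hence

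$$F(x^T)-F^*\overset{\text{(i)}}\ge\frac12\|x^T-x^*\|_2^2\ge\frac{km}8w^2\overset{\text{(ii)}}\ge\frac\Gamma{15000\,m}\left(e^{-48T/(m\tau\kappa)}-25m\delta\right)_+^2,$$

where (i) is strong convexity, and (ii) uses $k\ge\tau/3$, $K=\kappa/2$ and the normalization. □

## C Proof of Proposition 5

*Proof.* Let $k=\lfloor\tau/2\rfloor$, and normalize $\mu=1$ and $\Gamma=k$. Define

$$\phi=\sum_{c=1}^k\left[\frac{\kappa-1}2(u_c-v_c)^2+\frac12(1-u_c)^2+\frac12(1-v_c)^2\right],$$

plus $\frac12x_i^2+\eta x_i$ for each remaining coordinate. Condition (7) holds, and we obtain $f$ from $\phi$ as in Appendix B. The solution has $u_c=v_c=1$ and is zero elsewhere. The initial gap is $k$ and all margins equal $\eta$, so $f\in\mathcal F$.

Exact minimization gives $1-\hat u_c=(1-1/\kappa)(1-v_c)$, and symmetrically for $\hat v_c$. So the pairs stay in $[0,1]^2$, and an update of pair $c$ multiplies $\min\{1-u_c,1-v_c\}$ by at least $1-1/\kappa\ge e^{-2/\kappa}$. If pair $c$ receives $t_c$ updates, Jensen's inequality gives

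$$F(x^T)-F^*\ge\sum_{c=1}^ke^{-4t_c/\kappa}\ge ke^{-4T/(k\kappa)}\ge\Gamma e^{-12T/(\tau\kappa)}.\qquad\square$$

## D Proof of Theorem 7

*Proof.*

**Notation.** The rule ensures that $x_i=0$ whenever $n_i=0$. Define

$$\rho_i(y)=\min\{|y|,|y-x_i^*|\},\qquad V=\frac L2\sum_{i:n_i\ge1}\frac{\rho_i(x_i)^2}{n_i},\qquad B=1+\frac A\kappa,$$

$$\Phi(q)=\sum_{i=1}^d\left(q|x_i^*|-\frac\mu{16}|x_i^*|^2\right)_+,\qquad H(A)=3\int_A^\infty\Phi\left(\sqrt{2\theta/\alpha}\right)d\alpha.$$

The function $\Phi$ is non-decreasing. For every $c>0$,

$$\int_0^\infty\left(qc-\frac{\mu c^2}{16}\right)_+q^{-3}\,dq=\frac8\mu.$$

The substitution $q=\sqrt{2\theta/\alpha}$ therefore gives

$$H(A)\le12\theta\int_0^\infty\Phi(q)q^{-3}\,dq\le\frac{96\theta\tau}\mu=3\Gamma.$$

We show that

$$\mathcal E=AG+B(V+G)+\frac\theta{2L}(n-1)_++H(A)$$

is a non-negative supermartingale. Initially $V=0$, $A=1$ and $B\le2$, so $\mathcal E_0\le6\Gamma$. A superscript $+$ denotes a value after one step, and expectations are conditional on the past.

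**Greedy steps.** These leave $A$ and $B$ unchanged. A bad greedy step keeps the counts, sets $\rho_i(x_i)$ to zero and decreases $G$. So it does not increase $\mathcal E$.

Consider a good greedy step. Since $\rho_i$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives

$$\frac{\rho_i(x_i^+)^2}{n_i+1}\le\frac{(\rho_i(x_i)+|s_i|)^2}{n_i+1}\le\frac{\rho_i(x_i)^2}{n_i}+s_i^2,$$

where the first term on the right is read as zero if $n_i=0$. By Lemma 9(a), $V+G$ does not increase.

If $n=0$, the term $(n-1)_+$ stays zero and $AG$ does not increase. If $n\ge1$, Lemma 9(a,c) shows that $AG$ decreases by at least $AQ_i(x)^2/(2L)\ge\theta/(2L)$, which pays for the increase in $n$. In both cases $\mathcal E^+\le\mathcal E$.

**A claim.** *At an urn step, with $q=\sqrt{\theta/A}$,*

$$\mathbb E[V^++G^+]\le V+G-\frac1n\left(G+\frac V{2\kappa}-\Phi(q)\right).\tag{13}$$

Let $z_i$ be the point of $\{0,x_i^*\}$ nearest to $x_i$, with ties resolved in favor of zero. Then $z_ix_i\ge0$, so $z_i\in I_i$. Also $\rho_i(x_i)=|x_i-z_i|$ and $\rho_i(x_i^+)\le|x_i^+-z_i|$. Therefore

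$$\mathbb E[V^++G^+]-(V+G)\overset{\text{(i)}}\le\sum_{i:n_i\ge1}\frac{n_i}n\left(\frac{D_i-\ell_i(z_i)}{n_i}-D_i\right)\overset{\text{(ii)}}\le-\frac1n\sum_{i=1}^d\ell_i(z_i).\tag{14}$$

Here (i) is Lemma 9(a,b). For (ii), we use $D_i\ge0$ and the fact that $x_i=z_i=0$ when $n_i=0$.

Let $S_0=\{i:z_i\ne x_i^*\}$, so that $z_i=0$ on $S_0$. For $i\in S_0$, let $\xi\in\partial g_i(x_i)$ attain $Q_i(x)$. Both regularizers satisfy $\partial g_i(x_i)\subseteq\partial g_i(0)$, so $g_i(x_i^*)\ge\xi x_i^*$. All scores are below $q$ at an urn step, and hence

$$\ell_i(x_i^*)-\ell_i(0)=-\nabla_if(x)x_i^*-g_i(x_i^*)\le q|x_i^*|.$$

On $S_0$ we also have $|x_i-x_i^*|\ge|x_i^*|/2$. For every $i$ we have $|x_i-x_i^*|\ge\rho_i(x_i)$. Applying each of these bounds to half of the squared distance gives

$$\frac\mu2\|x-x^*\|_2^2\ge\frac V{2\kappa}+\frac\mu{16}\sum_{i\in S_0}|x_i^*|^2.$$

The last two displays and (4) yield $\sum_i\ell_i(z_i)\ge G+V/(2\kappa)-\Phi(q)$. With (14), this proves the claim.

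**Urn steps.** The clock increases by $\omega=B/(2n)\le A$. Moreover $B^+=B+\omega/\kappa$ lies in $[B,3B/2]$, so $2\omega\le B^+/n\le3\omega$. Using $G^+\le G$ and (13),

$$\begin{aligned}\mathbb E[\mathcal E^+]-\mathcal E\le{}&\omega G+\frac\omega\kappa(V+G)-2\omega\left(G+\frac V{2\kappa}\right)\\&+3\omega\Phi(q)-3\int_A^{A+\omega}\Phi\left(\sqrt{2\theta/\alpha}\right)d\alpha.\end{aligned}$$

The first line on the right equals $-\omega(1-1/\kappa)G\le0$. The second is non-positive because $\alpha\le2A$ implies $\sqrt{2\theta/\alpha}\ge q$. Thus $\mathcal E$ is a supermartingale.

**Back to the rate.** By the maximal inequality for non-negative supermartingales, $\sup_t\mathcal E_t\le6\Gamma/p$ with probability at least $1-p$. On this event, at all times,

$$n\le1+\frac{384\tau\kappa}p\le N,\qquad G\le\frac{6\Gamma}{pA}.\tag{15}$$

Every selected coordinate has a positive count after its step, so at most $N$ coordinates are selected.

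Among the first $t$ steps, at most $N$ are good greedy steps and at most $t/2$ are bad. If $t\ge4N$, at least $t/4$ are therefore urn steps. Each urn step multiplies $B$ by $1+1/(2n\kappa)\ge e^{1/(4N\kappa)}$. Hence

$$A=\kappa(B-1)\ge\kappa\left(e^{t/(16N\kappa)}-1\right).$$

For $t<4N$ the same inequality holds, because its right side is at most $\kappa(e^{1/(4\kappa)}-1)\le1$. Substituting in (15) proves (3). □

## E Proof of Theorem 8

*Proof.* Put $\Lambda=r\log(1+1/(r\sigma))$ and $\bar m=\min\{r,1/\sigma\}\ge1$. Elementary bounds on the logarithm give

$$\bar m\log2\le\Lambda\le1/\sigma.\tag{16}$$

**Lower bound.** Proposition 5 gives $T^*(\epsilon)\ge\tau\kappa\log(1/\epsilon)/12$. It remains to show that $T^*(\epsilon)=\Omega(\tau\kappa\Lambda)$.

If $\bar m\le2\cdot10^6$, then $\Lambda\le\min\{r\log(1+1/\epsilon),1/\sigma\}=O(\log(1/\epsilon))$, and we are done.

Otherwise, let $m=\lfloor10^{-6}\bar m\rfloor$, which satisfies the hypotheses of Theorem 4. Suppose that a method succeeds at time $T$ with probability at least $3/4$ on every instance. On the instance of Theorem 4, success and (2) occur together with positive probability. Since $m\sigma\le10^{-6}$, this forces

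$$e^{-48T/(m\tau\kappa)}\le25m\delta+\sqrt{15000\,m\epsilon}\le123\sqrt{m\sigma}\le\sqrt{\bar m\sigma/66}.$$

Thus

$$T\ge\frac{m\tau\kappa}{96}\log\frac{66}{\bar m\sigma}.$$

We have $m\ge\bar m/(2\cdot10^6)$. Also $\bar m\log(66/(\bar m\sigma))\ge\Lambda$: this follows from $r\sigma\le1$ if $\bar m=r$, and from (16) if $\bar m=1/\sigma$. So $T=\Omega(\tau\kappa\Lambda)$.

**Upper bound.** Apply Theorem 7 with $p=1/4$ and work on its success event. For any $\xi\in(0,1]$, the urn rule reaches $G\le\xi\Gamma$ within a prescribed number of iterations

$$U(\xi)=O\left(\tau\kappa^2\log\left(1+\frac1{\kappa\xi}\right)\right)=O(\tau\kappa/\xi).$$

Let $\zeta=\min\{\sigma,r\sigma^2\}$. We first reach $G\le\zeta\Gamma$, in one of three ways.

1. If $r\sigma\ge1$, run the urn rule for $U(\sigma)=O(\tau\kappa/\sigma)$ iterations.
2. If $r\sigma<1$ and $r=\kappa$, run it for $U(r\sigma^2)=O\big(\tau\kappa r\log(1+(r\sigma)^{-2})\big)$ iterations.
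3. If $r\sigma<1$ and $r=d/\tau<\kappa$, run it for $U(1/r)=O(\tau\kappa r)$ iterations and switch to GS-s. By (5), another $\lceil2d\kappa\log(1/(r\sigma))\rceil$ good steps reduce $G$ from $\Gamma/r$ to $r\sigma^2\Gamma$.

By (16) and $\log(1+y^2)\le2\log(1+y)$, each of these counts is $O(\tau\kappa\Lambda)$.

If $\sigma=\epsilon$, the target has been reached. Otherwise $\sigma=\delta$, and we continue with GS-s. By (5), we reach $G\le\delta^2\Gamma/4$ within

$$\lceil8\tau\kappa\zeta/\delta^2\rceil=\lceil8\tau\kappa\bar m\rceil=O(\tau\kappa\Lambda)$$

good steps. From then on, each good step multiplies $G$ by at most $1-1/(2\tau\kappa)$. Another $\lceil2\tau\kappa\log(1/\epsilon)\rceil$ good steps therefore suffice.

No step increases $F$, and bad steps make up at most half of the whole run. The total is $O(\tau\kappa[\Lambda+\log(1/\epsilon)])$. □

## References

[Arjevani and Shamir, 2016] Arjevani, Y. and Shamir, O. Dimension-free iteration complexity of finite sum optimization problems. In *Advances in Neural Information Processing Systems*.

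[Axiotis and Sviridenko, 2022] Axiotis, K. and Sviridenko, M. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *Proceedings of ICML*. arXiv:2204.08274.

[Fang et al., 2020] Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *Proceedings of AISTATS*, PMLR 108, pages 434–444.

[Glasmachers and Dogan, 2014] Glasmachers, T. and Dogan, Ü. Coordinate descent with online adaptation of coordinate frequencies. arXiv:1401.3737.

[Karimireddy et al., 2019] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*, PMLR 89, pages 2887–2896.

[Klusowski and Siegel, 2023] Klusowski, J. M. and Siegel, J. W. Sharp convergence rates for matching pursuit. arXiv:2307.07679.

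[Livshitz and Temlyakov, 2003] Livshitz, E. D. and Temlyakov, V. N. Two lower estimates in greedy approximation. *Constructive Approximation*, 19.

[Nesterov, 2012] Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2).

[Nutini et al., 2015] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*, pages 1632–1641.

[Perekrestenko et al., 2017] Perekrestenko, D., Cevher, V., and Jaggi, M. Faster coordinate descent via adaptive importance sampling. In *Proceedings of AISTATS*.

[Richtárik and Takáč, 2014] Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144.

[Shalev-Shwartz and Tewari, 2011] Shalev-Shwartz, S. and Tewari, A. Stochastic methods for $\ell_1$-regularized loss minimization. *Journal of Machine Learning Research*, 12.

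[Stich et al., 2017] Stich, S. U., Raj, A., and Jaggi, M. Approximate steepest coordinate descent. In *Proceedings of ICML*. arXiv:1706.08427.

[Yao, 1977] Yao, A. C. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of FOCS*.

[Zhang, 2011] Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9), pages 6215–6221.

[Zhao et al., 2018] Zhao, T., Liu, H., and Zhang, T. Pathwise coordinate optimization for sparse learning: Algorithm and theory. *Annals of Statistics*, 46(1). arXiv:1412.7477.
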